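\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\K}{\mathbb K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\gs}{\mathsf g}
\newcommand{\Sh}{\mathsf S}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
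\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\title{Weighted Compensation in Nonlinear Charts at Every Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a linear chart, the responses affordable under exact protection form an ellipsoid determined by one weighted Gram operator. We extend this formula of Wang to polynomial charts of any fixed degree, with no condition on the Jacobian, the curvature or the budget. The Grams of the successive derivatives determine an explicit intersection of compensated ellipsoids. For $m$ outputs and a large number $N\ge Cm/\eps^2$ of writable coordinates, the budget image lies between $1-\eps$ and $1+\eps$ times this body. This holds at all budgets simultaneously, for all but an exponentially small fraction of the charts with any prescribed Jacobian and derivative Grams. Every target in the inner body is attained exactly, and the order $m/\eps^2$ is optimal. For quadratic charts the body is a single ellipsoid, in which curvature acts as an additional compensating block. The exceptional set cannot be removed. We classify the small-budget limit shapes of all polynomial charts, including the exceptional ones.
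\end{abstract}

\section{Introduction}
A write that must leave a readout unchanged has two ways to cancel its side effects. It can use other coordinates to first order, or it can use the curvature of the readout. Let $\Phi=(p,r)$ send a write $u$ to the change $p(u)\in\cP$ of the protected readout and to the response $r(u)\in\cO$. The budget image and the minimum cost are
\[
 \cA_b(\Phi)=\{r(u):p(u)=0,\ \|u\|^2\le b\},\qquad
 E(D)=\inf\{b>0:D\in\cA_b(\Phi)\}.
\]

For the linear equations $Cx+By=0$, $Hx+\Psi y=D$, Wang \cite[Theorems~3.1 and~3.2]{wang} shows that $\cA_b$ is the ellipsoid with support function
\begin{equation}\label{eq:wang}
 h_{\cA_b}(z)=\sqrt{b\ip z{Gz}},\qquad G=G_0+\Lambda W_{\mathcal E}^{-1}\Lambda^*.
\end{equation}
Here $G_0$ is the Gram of the first block alone, and the second term is the gain from compensation. Equivalently, $G$ is the Schur complement $\Sh(J_1J_1^*)$ on $\cO$, where $J_1$ is the joint Jacobian in cost-orthonormal coordinates. The nonlinear versions \cite[Theorems~4.1, 4.3 and~4.4]{wang} are perturbative. They require $J_1$ to be onto and the budget to be small relative to the curvature.

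We remove both requirements. A polynomial chart of degree at most $d$ has normalized derivative Grams $\Sigma_1=J_1J_1^*,\Sigma_2,\ldots,\Sigma_d$. They determine a convex body $\cK_b$ through
\begin{equation}\label{eq:intro}
 h_{\cK_b}(z)=\inf_{\phi\in\cF}\sqrt{b\ip z{G_{b,\phi}z}},\qquad
 G_{b,\phi}=\Sh\Big(\sum_{k=1}^d\omega_k(\phi)\,b^{k-1}\Sigma_k\Big).
\end{equation}
The family $\cF$ and the weights $\omega_k$ are explicit and do not depend on the chart (Definition~\ref{def:body}). Suppose that there are $N$ writable coordinates, with $N$ large, and $m\le c(d)\eps^2N$ outputs. Fix any $J_1,\Sigma_2,\ldots,\Sigma_d$. Our main result, Theorem~\ref{thm:main}, gives
\begin{equation}\label{eq:intro-main}
 (1-\eps)\cK_b\subseteq\cA_b(\Phi)\subseteq(1+\eps)\cK_b
 \qquad\text{for every }b>0
\end{equation}
for all but a fraction $e^{-c(d)\eps^2N}$ of the charts with these data. The middle set is the budget image itself, with exact protection and without convexification. The constants do not depend on the size, rank or conditioning of the data. When the higher Grams vanish, the theorem yields \eqref{eq:wang} (Appendix~\ref{app:linear}).

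\paragraph{From scalar maxima to exact protection.}
Every chart in a Gram class, at every budget, is a linear image of one graded map on the unit ball. The largest value of a scalar readout of that map is a spin-glass ground-state energy. These energies form the support function of a uniformly convex body (Section~\ref{sec:body}). Scalar maxima determine only a convex hull, whereas protection is an equality. The main step is therefore to solve the equations exactly. Uniform convexity puts each boundary point near the image of a maximizer. A corank bound makes the derivative onto at that maximizer, and the resulting correction is almost tangent to the cost sphere (Section~\ref{sec:repair}). Section~\ref{sec:regular} verifies the hypotheses of this deterministic argument. Section~\ref{sec:main} proves \eqref{eq:intro-main} and the optimality of its dimension condition. Section~\ref{sec:all} treats arbitrary charts at small budgets. Table~\ref{tab:results} compares the statements.

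\begin{table}[ht]\centering\small
\caption{Descriptions of the budget image. The constant $K$ bounds the curvature relative to $J_1$.}\label{tab:results}
\begin{tabularx}{\linewidth}{@{}lXlX@{}}\toprule
Result & Charts & Budgets & Conclusion\\\midrule
\cite[Thms.~3.1, 3.2]{wang} & Linear & All & Ellipsoid of $G$\\
\cite[Thm.~4.3]{wang} & Nonlinear, $J_1$ onto & $K\sqrt b<1$ & Radial extents of that ellipsoid, relative error $K\sqrt b/2$\\
Theorem~\ref{thm:main} & Almost all of each Gram class, $m\le c\eps^2N$, any $J_1$ & All & Body $\cK_b$, relative error $\eps$\\
Theorem~\ref{thm:all} & Every polynomial chart & $b\downarrow0$ & Classification of limit shapes\\\bottomrule
\end{tabularx}
\end{table}

\paragraph{Mathematical connections.}
The operation $\Sh$ is the shorted operator of Anderson and Trapp \cite{anderson}. Polyak \cite{polyak} proved that a $C^{1,1}$ submersion maps small balls to convex sets. Dymarsky \cite{dymarsky} refined this for quadratic maps, and Uderzo \cite{uderzo} extended it to uniformly convex sets. These results rest on a regularity condition and on a radius limited by curvature.

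We use the Crisanti--Sommers formula \cite{crisanti}, proved by Talagrand \cite{talagrand} and Chen \cite{chen}, in the zero-temperature form of Jagannath and Tobasco \cite{jt} and of Chen and Sen \cite{chensen}. For a fixed number of homogeneous random quadratic forms, the convex numerical range tends to a ball \cite{collins,gerhold}. The closest work on exact equations is that of Montanari and Subag \cite{ms}. They bound the solvability threshold of identically distributed Gaussian equations on a sphere, and one of their upper bounds uses the same ground-state energy. They allow any ratio $m/N$ and consider one right-hand side. Here $m/N$ is small, and the statement covers all targets and budgets at once, with arbitrary output Grams.

The order $m/\eps^2$ is that of Gordon's form of the Dvoretzky--Milman theorem \cite{gordon}, and Lemma~\ref{lem:maxima} adapts Schechtman's proof of it \cite{schechtman}. The correction step uses the iteration of Graves \cite{graves}. Net and small-ball arguments like that of Lemma~\ref{lem:corank} are standard for condition numbers of random systems \cite{nguyen}. Section~\ref{sec:all} applies standard semialgebraic tools, in the spirit of work on limits of families \cite{brocker} and on prescribed tangent cones \cite{ffw}.

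\paragraph{Notation and cost metric.}
Spaces are real, and finite dimensional outside the appendix. A positive definite cost $\ip u{Mu}$ becomes $\|u\|^2$ in the coordinate $M^{1/2}u$, which we use throughout. Thus $u\in\R^N$ and $\cP\oplus\cO=\R^m$. The space $S^k\subseteq(\R^N)^{\otimes k}$ of symmetric tensors has dimension $n_k=\binom{N+k-1}k\ge N$, and $\ip{u^{\otimes k}}{v^{\otimes k}}=\ip uv^k$. For $\Sigma\succeq0$ on $\cP\oplus\cO$, the Schur complement is defined by
\[
 \ip z{\Sh(\Sigma)z}=\min_{\lambda\in\cP}\ip{(\lambda,z)}{\Sigma(\lambda,z)}.
\]
We fix $d\ge2$ and put $\W=(\R^m)^d$, with dilations $\delta_t(y_1,\ldots,y_d)=(ty_1,\ldots,t^dy_d)$.

\section{Derivative Grams and the compensated body}\label{sec:body}
\begin{definition}[Gram class]\label{def:class}
A \emph{polynomial chart} is a map $\Phi(u)=\sum_{k=1}^dJ_ku^{\otimes k}$ with linear $J_k:S^k\to\cP\oplus\cO$. Its \emph{derivative Grams} are
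\[
 \Sigma_k=\frac N{n_k}J_kJ_k^*.
\]
Its \emph{Gram class} consists of all polynomial charts with the same $J_1,\Sigma_2,\ldots,\Sigma_d$. The group $\prod_{k\ge2}O(S^k)$ acts transitively on the class by $J_k\mapsto J_kQ_k$. We give the class its unique invariant probability measure.
\end{definition}

\begin{definition}[Compensated body]\label{def:body}
Let $\cF$ be the set of continuous, concave, nonincreasing functions $\phi:[0,1]\to(0,\infty)$ with $\int_0^1dt/\phi(t)=1$. Put
\[
 \omega_1(\phi)=\phi(0),\qquad
 \omega_k(\phi)=k(k-1)\int_0^1t^{k-2}\phi(t)\,dt\quad(k\ge2).
\]
With $G_{b,\phi}$ as in \eqref{eq:intro}, set
\[
 \cK_b=\bigcap_{\phi\in\cF}\big\{D\in\cO:\ip zD^2\le b\ip z{G_{b,\phi}z}\text{ for all }z\in\cO\big\}.
\]
\end{definition}
The inequalities $(1-t)\phi(0)\le\phi(t)\le\phi(0)$ give
\begin{equation}\label{eq:weights}
 1\le\phi(0)\le\omega_k(\phi)\le k\phi(0).
\end{equation}
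The constant function $\phi=1$ has weights $\omega_k=k$.

\subsection{The ground-state norm}
We use the following published result \cite[Theorem~1.3 and (1.2.3)]{jt}. Let $a_1,\ldots,a_d\ge0$, let $e\in\R^N$ be a unit vector, and let $g_k\in S^k$ be independent standard Gaussian vectors. As $N\to\infty$,
\begin{equation}\label{eq:cs}
 \max_{\|u\|=1}\Big(a_1\ip eu+N^{-1/2}\sum_{k=2}^da_k\ip{g_k}{u^{\otimes k}}\Big)
 \longrightarrow\frac12\inf_\phi F_a(\phi)
\end{equation}
in probability. The infimum is over continuous, concave, nonincreasing $\phi\ge0$ on $[0,1]$, and
\[
 F_a(\phi)=a_1^2\phi(0)+\int_0^1\Big(\xi''\phi+\frac1\phi\Big)dt,\qquad
 \xi(t)=\sum_{k=2}^da_k^2t^k .
\]
The case $\xi=0$ is immediate. We also use Gaussian concentration: an $\ell$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $t$ with probability at most $2e^{-t^2/(2\ell^2)}$.

A \emph{graded map} is a map $\Theta=(\Theta_1,\ldots,\Theta_d):\R^N\to\W$ whose $k$th block is a homogeneous polynomial of degree $k$. Write
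\[
 X_\Theta(w)=\max_{\|u\|=1}\ip w{\Theta(u)}.
\]
The \emph{Gaussian graded map} has blocks $\Gamma_k(u)=N^{-1/2}T_ku^{\otimes k}$, where the $T_k$ are independent standard Gaussian $m\times n_k$ matrices. Define
\[
 \gs(w)=\inf_{\phi\in\cF}\Big(\sum_k\omega_k(\phi)\|w_k\|^2\Big)^{1/2},\qquad
 \K=\{y\in\W:\ip wy\le\gs(w)\text{ for all }w\in\W\}.
\]

\begin{proposition}[Geometry of the graded body]\label{prop:K}
\leavevmode
\begin{enumerate}[(i)]
\item $\mathbb EX_\Gamma(w)$ depends only on $N$ and the block norms $\|w_k\|$, and tends to $\gs(w)$ as $N\to\infty$.
\item $\gs$ is a norm with $\|w\|\le\gs(w)\le\sqrt d\,\|w\|$. It is the support function of $\K$.
\item If $y\in\K$ and $|t_k|\le1$ for all $k$, then $(t_1y_1,\ldots,t_dy_d)\in\K$.
\item If $y,y'\in\K$, then $\frac12(y+y')\in\big(1-\|y-y'\|^2/(4d^2)\big)^{1/2}\,\K$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $a_k=\|w_k\|$. The vectors $T_k^*w_k$ have the joint law of $a_kg_k$. Replacing $g_1/\sqrt N$ by $g_1/\|g_1\|$ changes the expected maximum by $o(1)$. By rotation invariance the modified maximum has the law of the left side of \eqref{eq:cs}. Concentration upgrades \eqref{eq:cs} to convergence of means. Adding a small constant to $\phi$ shows that the infimum may be restricted to positive functions. These have the form $t\phi$ with $t>0$ and $\phi\in\cF$, and $F_a(t\phi)=t\sum_k\omega_k(\phi)a_k^2+1/t$. Minimizing in $t$ proves (i).

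Each $X_\Gamma$ is sublinear, so (i) makes $\gs$ sublinear. It is even, and its bounds follow from \eqref{eq:weights} and the choice $\phi=1$. This proves (ii).

By \eqref{eq:weights}, a function with $\phi(0)>d$ has larger weights than $\phi=1$. Hence
\[
 \K=\bigcap_{\phi\in\cF,\ \phi(0)\le d}\Big\{y:\sum_k\|y_k\|^2/\omega_k(\phi)\le1\Big\},
\]
and all weights in this intersection are at most $d^2$. This gives (iii). The parallelogram identity in each ellipsoid gives (iv).
\end{proof}

\begin{proposition}[Protected section and support function]\label{prop:section}
Let $L_b:\W\to\R^m$ be the map $L_by=\sum_kb^{k/2}\Sigma_k^{1/2}y_k$. Then
\[
 \cK_b=\{D:(0,D)\in L_b\K\},
\]
and $\cK_b$ has the support function in \eqref{eq:intro}.
\end{proposition}
\begin{proof}
Exchanging two infima gives
\[
 h(z):=\inf_{\phi\in\cF}\sqrt{b\ip z{G_{b,\phi}z}}=\inf_{\lambda\in\cP}\gs\big(L_b^*(\lambda,z)\big).
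\]
The last expression is a seminorm in $z$. It is therefore the support function of $\{D:\ip zD\le h(z)\text{ for all }z\}=\cK_b$. Membership in this set means that $\ip w{(0,D)}\le\gs(L_b^*w)$ for every $w\in\R^m$. The right side is the support function of the compact convex set $L_b\K$.
\end{proof}

\subsection{The single-ellipsoid regime}
\begin{proposition}[Criterion for one effective Gram]\label{prop:ellipsoid}
Put $\Sigma(b)=\sum_kkb^{k-1}\Sigma_k$ and $G_b=\Sh(\Sigma(b))$. The identity $h_{\cK_b}(z)=\sqrt{b\ip z{G_bz}}$ holds for all $z$ if and only if
\begin{equation}\label{eq:criterion}
 \sum_{k\ge3}k(k-2)b^{k-1}\ip w{\Sigma_kw}\le\ip w{\Sigma_1w}
 \qquad\text{whenever }\Sigma(b)w\in\{0\}\oplus\cO.
\end{equation}
In particular, for a quadratic chart and every $b>0$,
\begin{equation}\label{eq:quadratic}
 \boxed{h_{\cK_b}(z)=\sqrt{b\,\ip z{\Sh(\Sigma_1+2b\Sigma_2)z}}.}
\end{equation}
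\end{proposition}
\begin{proof}
We first recall the scalar criterion, known as the replica-symmetry condition \cite{chensen}. If $\sum_kka_k^2=1$, expansion gives
\[
 F_a(\phi)-2=\int_0^1\frac{(\phi-1)^2}\phi\,dt+\int_0^1(\phi(0)-\phi)(1-\xi'')\,dt .
\]
If $\xi''(1)\le1$, both terms are nonnegative and $\phi=1$ is optimal. Otherwise $\xi''>1$ on some interval $[s,1]$, and $\phi(t)=1-\theta(t-s)_+$ makes the sum negative for small $\theta>0$. By homogeneity, $\gs(y)^2=\sum_kk\|y_k\|^2$ exactly when $\sum_{k\ge1}k(k-2)\|y_k\|^2\le0$.

Fix $z$. The convex function $f(\lambda)=\gs(L_b^*(\lambda,z))^2$ lies below $q(\lambda)=b\ip{(\lambda,z)}{\Sigma(b)(\lambda,z)}$. A point $\lambda_0$ minimizes $q$ exactly when $w=(\lambda_0,z)$ satisfies $\Sigma(b)w\in\{0\}\oplus\cO$. By the scalar criterion, $f(\lambda_0)=q(\lambda_0)$ is equivalent to the inequality in \eqref{eq:criterion}. If it fails, then $\inf f<\min q$. If it holds, every subgradient of $f$ at $\lambda_0$ is a subgradient of $q$, hence zero. Then $\min f=\min q$.
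\end{proof}
Formula \eqref{eq:quadratic} is \eqref{eq:wang} for the enlarged linear chart $[\,J_1\ \ \sqrt{2b}\,\Sigma_2^{1/2}\,]$.

\begin{example}[A cubic body that is not an ellipsoid]
Take $\cP=0$, $\cO=\R^2$, $\Sigma_1=\diag(1,0)$, $\Sigma_2=0$ and $\Sigma_3=\diag(0,1)$. By the scalar criterion, $h_{\cK_1}(z)^2=z_1^2+3z_2^2$ when $3z_2^2\le z_1^2$, and it is strictly smaller elsewhere. Thus $h_{\cK_1}^2$ is not a quadratic form.
\end{example}

\section{Exact repair from scalar maxima}\label{sec:repair}
This section is deterministic. For a graded map $\Theta$ and a unit vector $u$, write $\nabla_\Theta(u,w)=P_{u^\perp}D\Theta(u)^*w$ for the spherical gradient of $\ip w\Theta$.

\begin{definition}[Regular graded map]
A graded map $\Theta$ is \emph{$(\eta,\sigma)$-regular} if
\begin{enumerate}[(R1)]
\item $|X_\Theta(w)-\gs(w)|\le\eta\|w\|$ for every $w\in\W$;
\item $\max\{\|\nabla_\Theta(u,w)\|,\|\nabla_\Theta(u,w')\|\}\ge\sigma$ for every unit $u$ and every orthonormal pair $w,w'\in\W$.
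\end{enumerate}
\end{definition}
For $\eta\le1$, condition (R1) gives $\|\Theta\|\le2\sqrt d$ on the unit sphere. The polarization formula then bounds the multilinear form of each block. Hence there is $\beta=\beta(d)\ge1$ such that (R1) implies
\begin{equation}\label{eq:derivatives}
 \|D\Theta(u)\|\le\beta,\qquad\|D^2\Theta(u)\|\le\beta\qquad(\|u\|\le2).
\end{equation}

\begin{theorem}[Exact attainment with linear excess cost]\label{thm:repair}
For $\sigma>0$ there are $\eta_0,C_0>0$, depending only on $d$ and $\sigma$, with the following property. Let $\Theta$ be $(\eta,\sigma)$-regular with $0<\eta\le\eta_0$. Then $\Theta$ maps the unit ball into $(1+\eta)\K$. For each $y\in\partial\K$ there is a continuous map $s$ on the ball $\|x-y\|\le\eta$ such that
\[
 \Theta(s(x))=x,\qquad\|s(x)\|\le1+C_0\eta .
\]
\end{theorem}
\begin{proof}
Condition (R1) gives $X_\Theta\le(1+\eta)\gs$, so the sphere maps into $(1+\eta)\K$. The identity $\Theta(tu)=\delta_t\Theta(u)$ and Proposition~\ref{prop:K}(iii) extend this to the ball.

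\emph{An approximate solution.}
Choose a unit $w$ with $\ip wy=\gs(w)$, and a unit $u_0$ attaining $X_\Theta(w)$. The point $y'=\Theta(u_0)/(1+\eta)$ lies in $\K$. Since $\gs(w)\ge1$, it satisfies $\ip w{y'}\ge(1-2\eta)\gs(w)$. Pairing Proposition~\ref{prop:K}(iv) with $w$ gives $(1-\eta)^2\le1-\|y-y'\|^2/(4d^2)$. Therefore
\begin{equation}\label{eq:approx}
 \|\Theta(u_0)-y\|\le\eta\sqrt d+2d\sqrt{2\eta}\le4d\sqrt\eta .
\end{equation}

\emph{Surjectivity at the maximizer.}
Put $A=D\Theta(u_0)$. Stationarity gives $A^*w=\mu u_0$ for a scalar $\mu$. Each $\ip{w_k}{y_k}$ is nonnegative, since otherwise replacing $y_k$ by zero would increase $\ip wy$ within $\K$. Euler's identity and \eqref{eq:approx} give
\[
 \mu=\sum_kk\ip{w_k}{\Theta_k(u_0)}\ge\ip wy-4d^2\sqrt\eta\ge\tfrac12
\]
for small $\eta_0$. Since $\nabla_\Theta(u_0,w)=0$, condition (R2) gives $\|P_{u_0^\perp}A^*w'\|\ge\sigma\|w'\|$ for all $w'\perp w$. Write any $\zeta\in\W$ as $\alpha w+w'$ with $w'\perp w$. Then
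\[
 \|A^*\zeta\|\ge\sigma\|w'\|,\qquad\|A^*\zeta\|\ge\tfrac12|\alpha|-\beta\|w'\|.
\]
It follows that $\|\zeta\|\le\kappa\|A^*\zeta\|$ with $\kappa=2+(2\beta+1)/\sigma$. Thus $A$ is onto and $\|A^\dagger\|\le\kappa$.

\emph{The exact solution.}
Let $\|x-y\|\le\eta$, so that $\|x-\Theta(u_0)\|\le5d\sqrt\eta$. Put $Q(v)=\Theta(u_0+v)-\Theta(u_0)-Av$. For $\|v\|\le1$, \eqref{eq:derivatives} gives $\|DQ(v)\|\le\beta\|v\|$ and $\|Q(v)\|\le\beta\|v\|^2/2$. The map
\[
 v\longmapsto A^\dagger\big(x-\Theta(u_0)-Q(v)\big)
\]
has Lipschitz constant at most $1/2$ on the ball of radius $1/(2\beta\kappa)$. It preserves that ball once $5d\kappa\sqrt{\eta_0}\le1/(4\beta\kappa)$. Its fixed point $v$ depends continuously on $x$ and satisfies
\[
 \Theta(u_0+v)=x,\qquad\|v\|\le10d\kappa\sqrt\eta .
\]

\emph{The cost.}
The outward component of $v$ is of order $\eta$. Indeed, $\ip wx\le\gs(w)+\eta$ and $\ip w{\Theta(u_0)}\ge\gs(w)-\eta$, so
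\[
 \mu\ip{u_0}v=\ip w{x-\Theta(u_0)-Q(v)}\le2\eta+\tfrac12\beta\|v\|^2 .
\]
Hence $\|u_0+v\|^2\le1+8\eta+(2\beta+1)\|v\|^2$. Take $s(x)=u_0+v$ and $C_0=8+100(2\beta+1)d^2\kappa^2$.
\end{proof}

\section{Regularity under the invariant measure}\label{sec:regular}
\begin{lemma}[Uniform scalar maxima]\label{lem:maxima}
There is $c=c(d)>0$ with the following property. If $0<\eta\le1$, $N\ge N_0(d,\eta)$ and $m\le c\eta^2N$, then $\Gamma$ satisfies \textup{(R1)} with probability at least $1-e^{-c\eta^2N}$.
\end{lemma}
\begin{proof}
Write $X=X_\Gamma$. For a unit vector $a\in[0,\infty)^d$ let $W_a=\{w\in\W:\|w_k\|=a_k\text{ for all }k\}$. Given distinct $w,w'\in W_a$, put $x=(w+w')/2$ and $v=(w-w')/2$. Then $x_k\perp v_k$, so the families $(T_k^*x_k)$ and $(T_k^*v_k)$ are independent. Condition on the first and write the second as $(\|v_k\|g_k)$. The difference $X(x+v)-X(x-v)$ is an odd function of $(g_k)$, with Lipschitz constant at most $2\|v\|/\sqrt N$. It has mean zero, and concentration gives
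\[
 \mathbb P\{|X(w)-X(w')|>t\}\le2\exp\Big(-\frac{Nt^2}{2\|w-w'\|^2}\Big).
\]
The set $W_a$ has a $\theta$-net of size at most $(3/\theta)^{md}$ for $\theta\le1$. The tail form of Dudley's inequality \cite[Theorem~8.1.6]{vershynin} therefore gives, for an absolute constant $C$ and every $t\ge0$,
\[
 \mathbb P\Big\{\sup_{w,w'\in W_a}|X(w)-X(w')|>C\,\frac{\sqrt{md}+t}{\sqrt N}\Big\}\le2e^{-t^2}.
\]
Take $t=\eta\sqrt N/(12C)$, and take $c$ so small that $\sqrt{md}\le t$. The oscillation is then at most $\eta/6$. At one fixed point of $W_a$ we have $|X-\mathbb EX|\le\eta/6$ except with probability $2e^{-N\eta^2/72}$. Proposition~\ref{prop:K}(i) gives $|\mathbb EX-\gs|\le\eta/6$ there, once $N$ exceeds a threshold independent of $m$. Since $\gs$ is constant on $W_a$, these bounds give $|X-\gs|\le\eta/2$ on $W_a$.

Put $\theta=\eta/(8\sqrt d)$, and let $a$ range over a finite $\theta$-net of the nonnegative unit vectors. Its size depends only on $d$ and $\eta$, so decreasing $c$ and increasing $N_0$ absorbs the union bound. The corresponding sets $W_a$ are together $\theta$-dense in the unit sphere of $\W$. The function $X$ has Lipschitz constant $\ell=\max_{\|u\|=1}\|\Gamma(u)\|=\max_{\|w\|=1}X(w)$. Thus $\ell\le\sqrt d+\eta/2+\theta\ell$, which gives $\ell\le2\sqrt d$. On the whole sphere, $|X-\gs|\le\eta/2+3\sqrt d\,\theta\le\eta$.
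\end{proof}

\begin{lemma}[No two nearly critical directions]\label{lem:corank}
There is $\tau=\tau(d)>0$ with the following property. If $8md\le N$, the probability that $\Gamma$ satisfies \eqref{eq:derivatives} and violates \textup{(R2)} with $\sigma=\tau$ is at most $e^{-N}$.
\end{lemma}
\begin{proof}
Fix a unit $u$ and an orthonormal pair $w,w'$. On $u^\perp$, the derivative of $u\mapsto u^{\otimes k}$ is $\sqrt k$ times an isometry. The matrices $D\Gamma_k(u)|_{u^\perp}$ therefore have independent centered Gaussian entries of variance $k/N$. Hence $(\nabla_\Gamma(u,w),\nabla_\Gamma(u,w'))$ is a Gaussian vector of dimension $2(N-1)$ with covariance at least $I/N$. Its density is at most $(N/2\pi)^{N-1}$. Its norm is at most $\varrho$ with probability at most
\[
 \Big(\frac N{2\pi}\Big)^{N-1}\frac{(\pi\varrho^2)^{N-1}}{(N-1)!}\le(e\varrho^2)^{N-1}.
\]
For $\tau\le1$ take a $\tau$-net of the unit sphere of size at most $(3/\tau)^N$. Take also a $\tau$-net of the set of orthonormal pairs, in the norm $\max\{\|w\|,\|w'\|\}$, of size at most $(3/\tau)^{2md}$. Under \eqref{eq:derivatives}, passing to nearby net points changes each spherical gradient by at most $4\beta\tau$. A violation of (R2) thus gives net points at which both gradients have norm at most $5\beta\tau$. This has probability at most
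\[
 (3/\tau)^{N+2md}(50e\beta^2\tau^2)^{N-1}\le(600\beta^2\sqrt\tau)^N,
\]
because $N+2md\le5N/4$ and $2(N-1)\ge7N/4$. Choose $\tau$ with $600\beta^2\sqrt\tau=e^{-1}$.
\end{proof}

\begin{proposition}[Regularity at a prescribed linear part]\label{prop:haar}
There are $\sigma,\eta_1,c_1>0$, depending only on $d$, with the following property. Let $0<\eta\le\eta_1$, $N\ge N_0(d,\eta)$ and $m\le c_1\eta^2N$. Fix an $m\times N$ matrix $O_1$ with orthonormal rows. For $k\ge2$ let $O_k$ be independent uniformly distributed $m\times n_k$ matrices with orthonormal rows. Then the graded map
\begin{equation}\label{eq:haar}
 \Theta_k(u)=\sqrt{n_k/N}\,O_ku^{\otimes k}\qquad(1\le k\le d)
\end{equation}
is $(\eta,\sigma)$-regular with probability at least $1-e^{-c_1\eta^2N}$.
\end{proposition}
\begin{proof}
Composition with an element of $O(N)$ preserves regularity and the law of $(O_k)_{k\ge2}$. It acts transitively on the choices of $O_1$. The probability is therefore the same for every $O_1$, and we may take $O_1$ uniform as well.

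Realize $O_k=(T_kT_k^*)^{-1/2}T_k$. Then $\Theta=Z\Gamma$, where $Z$ is block diagonal with blocks $(T_kT_k^*/n_k)^{-1/2}$. With probability at least $1-2e^{-t^2/2}$, all singular values of $T_k$ are within $\sqrt m+t$ of $\sqrt{n_k}$ \cite[Theorem~II.13]{davidson}. Take $c_1$ small and $t$ a small multiple of $\eta\sqrt N$. Since $n_k\ge N$, this gives $\|Z-I\|\le\eta/(4\sqrt d)$.

By Lemmas~\ref{lem:maxima} and~\ref{lem:corank} we may also assume that $\Gamma$ is $(\eta/2,\tau)$-regular. We have $X_\Theta(w)=X_\Gamma(Zw)$ and $\nabla_\Theta(u,w)=\nabla_\Gamma(u,Zw)$. For unit $w$, replacing $w$ by $Zw$ changes $X_\Gamma$ by at most $\eta/2$ and $\nabla_\Gamma$ by at most $\beta\eta$. Take $\sigma=\tau/2$ and $\eta_1=\tau/(2\beta)$. For small $c_1$ and large $N_0$, the failure probabilities sum to at most $e^{-c_1\eta^2N}$.
\end{proof}

\section{The nonlinear budget image}\label{sec:main}
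\subsection{One formula for all budgets}
\begin{theorem}[Nonlinear weighted compensation]\label{thm:main}
For each $d\ge2$ there is $c=c(d)>0$, and for each $0<\eps\le1/2$ there is $N_0(d,\eps)$, with the following property. Suppose $N\ge N_0$ and $m\le c\eps^2N$. Then every Gram class contains a set of measure at least $1-e^{-c\eps^2N}$ whose members $\Phi$ satisfy, for all $b>0$,
\begin{equation}\label{eq:main}
 \boxed{(1-\eps)\cK_b\subseteq\cA_b(\Phi)\subseteq(1+\eps)\cK_b,\qquad
 h_{\cK_b}(z)=\inf_{\phi\in\cF}\sqrt{b\ip z{G_{b,\phi}z}}.}
\end{equation}
For these charts the same inclusions hold for $\cA_b(\Phi+R)$, whenever $R$ is continuous on the ball $\|u\|^2\le b$ and satisfies there
\begin{equation}\label{eq:remainder}
 \ip w{R(u)}^2\le c\eps^2\sum_kb^k\ip w{\Sigma_kw}\qquad(w\in\R^m).
\end{equation}
\end{theorem}
\begin{proof}
Take $\sigma,\eta_1,c_1$ from Proposition~\ref{prop:haar}, and then $\eta_0,C_0$ from Theorem~\ref{thm:repair}. Put $\eta=c_2\eps$ and $t=1+C_0\eta$. Choose $c_2=c_2(d)$ so small that $\eta\le\min\{\eta_0,\eta_1,\eps/2\}$ and $t^{-d}\ge1-\eps$. In particular $t^d\le2$. Set $c=c_2^2\min\{c_1,1/4\}$.

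Since $m\le N$, polar decomposition gives $J_1=\Sigma_1^{1/2}O_1$ with orthonormal rows in $O_1$. With $\Theta$ as in \eqref{eq:haar}, the chart $\Phi=\sum_k\Sigma_k^{1/2}\Theta_k$ has the invariant law on the given class. The tuples $(O_k)_{k\ge2}$ that make $\Theta$ $(\eta,\sigma)$-regular form a compact set. Its image in the class has the required measure. Fix such a tuple. For every $b>0$,
\[
 \Phi(\sqrt b\,v)=L_b\Theta(v).
\]
Condition \eqref{eq:remainder} says that $R$ takes values in the image under $L_b$ of the ball of radius $\sqrt c\,\eps\le\eta/2$. Hence $R(\sqrt b\,v)=L_b\widetilde R(v)$ for $\|v\|\le1$, where $\widetilde R(v)=L_b^\dagger R(\sqrt b\,v)$ is continuous and $\|\widetilde R\|\le\eta/2$.

The body $\K$ contains the Euclidean unit ball. Theorem~\ref{thm:repair} thus gives $\Theta(v)+\widetilde R(v)\in(1+\eps)\K$ for $\|v\|\le1$. Proposition~\ref{prop:section} gives the outer inclusion and the support function.

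For the inner inclusion let $D\in(1-\eps)\cK_b\subseteq t^{-d}\cK_b$, and put $L'=L_b\delta_{1/t}$. Proposition~\ref{prop:K}(iii) gives $t^{-d}\delta_t\K\subseteq\K$, so $(0,D)\in L'\K$. The kernel of $L'$ is nonzero because $md>m$. Moving a preimage along this kernel, we find $y\in\partial\K$ with $L'y=(0,D)$. Let $s$ be the map that Theorem~\ref{thm:repair} provides at $y$. The continuous map
\[
 x\longmapsto y-\delta_t\widetilde R\big(s(x)/t\big)
\]
preserves the ball $\|x-y\|\le\eta$, since $\|\delta_t\|\le2$. By Brouwer's theorem it has a fixed point $x$. The write $u=\sqrt b\,s(x)/t$ has cost at most $b$, and
\[
 \Phi(u)+R(u)=L'x+L'\delta_t\widetilde R\big(s(x)/t\big)=L'y=(0,D).\qedhere
\]
\end{proof}

\begin{corollary}[Minimum cost of every target]\label{cor:cost}
Put $E_*(D)=\inf\{b>0:D\in\cK_b\}$, with $\inf\varnothing=+\infty$. For each chart provided by Theorem~\ref{thm:main} and every $D\in\cO$,
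\[
 (1+\eps)^{-2}E_*(D)\le E(D)\le(1-\eps)^{-2}E_*(D).
\]
Moreover, $\cA_b(\Phi)\supseteq(1-\eps)\cA_b(J_1)$ at every budget.
\end{corollary}
\begin{proof}
Each $G_{b,\phi}$ is nondecreasing in $b$, so $t\cK_b\subseteq\cK_{t^2b}$ for $t\ge1$. Hence \eqref{eq:main} gives $\cK_{(1-\eps)^2b}\subseteq\cA_b\subseteq\cK_{(1+\eps)^2b}$, which proves the cost bounds. The last assertion follows from \eqref{eq:wang} and $G_{b,\phi}\succeq\Sh(\Sigma_1)$.
\end{proof}

\begin{corollary}[Smooth charts with singular Jacobian]
Let a chart of class $C^d$ have as its degree-$d$ Taylor polynomial a chart provided by Theorem~\ref{thm:main}. If $\sum_k\Sigma_k\succ0$, its budget image satisfies the inclusions in \eqref{eq:main} for all sufficiently small $b$.
\end{corollary}
\begin{proof}
On the budget ball the Taylor remainder satisfies $\|R\|^2=o(b^d)$. For $b\le1$ we have $\sum_kb^k\Sigma_k\succeq b^d\sum_k\Sigma_k$. Thus \eqref{eq:remainder} holds for small $b$.
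\end{proof}

\begin{example}[Compensation by curvature alone]
Let $p(u)=u_1+\ip u{Hu}$ and $r(u)=u_1$, with $H$ symmetric and $\|H\|_{\mathrm F}^2=n_2/N$. The joint Jacobian has rank one and $G=0$, so the linear formula predicts no response. Here
\[
 \Sigma_1+2b\Sigma_2=\begin{pmatrix}1+2b&1\\1&1\end{pmatrix},\qquad G_b=\frac{2b}{1+2b}.
\]
For large $N$ and all but an exponentially small fraction of such $H$, the largest affordable response is within a factor $1\pm\eps$ of $b\sqrt{2/(1+2b)}$ at every budget. It has order $b$ at small budgets and order $\sqrt b$ at large ones.
\end{example}

\subsection{Optimality of the dimension condition}
\begin{theorem}[Necessity of $m=O(\eps^2N)$]\label{thm:sharp}
For $2\le m\le N$ there is a class of quadratic charts with the following property. If $0<\eps\le1/4$ and the inclusions in \eqref{eq:main} hold at $b=1$ on a set of measure at least $9/10$, then $m\le4096\,\eps^2N$.
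\end{theorem}
\begin{proof}
Put $n=m-1$ and $\cP=0$. Consider the class of charts $\Phi_H(u)=(Pu,\ip u{Hu})$, where $P$ selects the first $n$ coordinates and $H$ is uniform on the sphere $\|H\|_{\mathrm F}^2=n_2/N$ of symmetric matrices. By \eqref{eq:quadratic}, $\cK_1=\{(x,t):\|x\|^2+t^2/2\le1\}$.

Let $H_0$ be the leading $n\times n$ block of $H$, and obtain $H'$ by changing the sign of this block. The map $H\mapsto H'$ preserves the measure. With probability at least $4/5$, both $\Phi_H$ and $\Phi_{H'}$ satisfy the inclusions. In that case choose $x$ with $\|x\|=1/2$ and $|\ip x{H_0x}|=\|H_0\|_{\rm op}/4$. Put $t_\pm=(2(1\pm\eps)^2-\frac12)^{1/2}$. For either sign, the inner inclusion gives $u$ in the unit ball with $\Phi_H(u)=(x,\pm t_-)$. At this write,
\[
 \Phi_{H'}(u)=\big(x,\ \pm t_--2\ip x{H_0x}\big).
\]
The outer inclusion forces $t_-+\|H_0\|_{\rm op}/2\le t_+$. Since $t_+^2-t_-^2=8\eps$ and $t_+\ge1$, we obtain $\|H_0\|_{\rm op}\le16\eps$. Hence $\|H_0\|_{\mathrm F}^2\le256\,n\eps^2$.

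The ratio $Y=\|H_0\|_{\mathrm F}^2/\|H\|_{\mathrm F}^2$ is the squared norm of $q=nm/2$ coordinates of a uniform unit vector in $\R^{n_2}$. Thus $\mathbb EY=q/n_2$ and $\mathbb EY^2=q(q+2)/(n_2(n_2+2))\le3(\mathbb EY)^2$. The Paley--Zygmund inequality gives $Y\ge\mathbb EY/8$ with probability at least $49/192>1/5$. Some $H$ therefore belongs to both events, and $nm/(16N)\le256\,n\eps^2$.
\end{proof}

\section{Small-budget limits of arbitrary charts}\label{sec:all}
An exceptional chart need not resemble its compensated body. It still has a limit shape at small budgets. The span of $\cA_b$ equals a fixed subspace $V$ for all small $b$. If $V=0$, the budget image is trivial there. Assume that $n=\dim V\ge1$.

\begin{definition}[Graded shape]
A \emph{graded shape} consists of rational numbers $\nu_1,\ldots,\nu_n\ge1$ and a compact semialgebraic set $\cL$ spanning $\R^n$, such that $\Delta_s\cL\subseteq\cL$ for $0\le s\le1$. Here $\Delta_s=\diag(s^{\nu_1},\ldots,s^{\nu_n})$.
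\end{definition}

We use three facts from \cite{bcr}. First-order formulas in semialgebraic data define semialgebraic sets. A semialgebraic function of $\rho\downarrow0$ is eventually zero or asymptotic to $a\rho^\nu$, with $a\ne0$ and $\nu$ rational. A closed semialgebraic set is a finite union of sets defined by finitely many non-strict polynomial inequalities.

\begin{theorem}[Classification of limit shapes]\label{thm:all}
For every polynomial chart with $V\ne0$ there are linear coordinates on $V$, a graded shape and $\gamma>0$ such that, in Hausdorff distance,
\[
 d_{\rm H}\big(\Delta_\rho^{-1}\cA_{\rho^2},\cL\big)=O(\rho^\gamma)\qquad(\rho\downarrow0).
\]
Conversely, every graded shape satisfies $\cA_{\rho^2}=\Delta_\rho\cL$ for $0<\rho\le1$ in some polynomial chart with one protection equation and linear response. Such charts exist for all large $N$, with degree independent of $N$.
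\end{theorem}
\begin{proof}
For $z\in V\setminus\{0\}$, the function $f_z(\rho)=\max\{|\ip zD|:D\in\cA_{\rho^2}\}$ is semialgebraic, positive and $O(\rho)$. It has a rational leading exponent $\nu(z)\ge1$. Put $\nu(0)=\infty$. Since $f_{z+z'}\le f_z+f_{z'}$, the sets $\{z:\nu(z)\ge\nu\}$ form a flag of subspaces. Choose a basis $z_1,\ldots,z_n$ adapted to this flag. Use the coordinates $\ip{z_i}D$ and the exponents $\nu_i=\nu(z_i)$. A nonzero combination of basis vectors of exponent $\nu$ then has exponent exactly $\nu$.

For small $\rho$, the sets $\cL_\rho=\Delta_\rho^{-1}\cA_{\rho^2}$ form a bounded semialgebraic family. Their limit points as $\rho\downarrow0$ form a compact semialgebraic set $\cL$. For $x\in\cL$, the semialgebraic function $\dist(x,\cL_\rho)$ has lower limit zero, so it tends to zero. Compactness gives Hausdorff convergence. The Hausdorff distance is itself semialgebraic in $\rho$, which gives the rate.

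Monotonicity in the budget gives $\Delta_s\cL_{s\rho}\subseteq\cL_\rho$ for $0<s\le1$. Hence $\Delta_s\cL\subseteq\cL$, and also $0\in\cL$. Suppose that $\sum_i\alpha_ix_i$ vanishes on $\cL$. Applying it to $\Delta_sx$ shows that each part $\sum_{\nu_i=\nu}\alpha_ix_i$ vanishes there. The vector $z=\sum_{\nu_i=\nu}\alpha_iz_i$ then has $f_z(\rho)=o(\rho^\nu)$, so $z=0$. Thus $\cL$ spans $\R^n$.

For the converse, the set $Y=\{(\Delta_\rho x,\rho):x\in\cL,\ 0\le\rho\le1\}$ is compact and semialgebraic. Write it as $\bigcup_i\{g_{i1}\ge0,\ldots,g_{il}\ge0\}$. For a small constant $\theta>0$, write the action as $u=(\theta D,\theta\rho,s,v)$, with $s\in\R^l$ and $v$ of any positive dimension. Put $r(u)=D$ and
\[
 p(u)=\prod_i\Big[(\|u\|^2-\rho^2)^2+\sum_{j=1}^l\big(s_j^2-\theta^2\rho^2g_{ij}(D,\rho)\big)^2\Big].
\]
A protected write has cost $\rho^2$. If $\rho=0$ it is the zero write. Otherwise all $g_{ij}(D,\rho)$ are nonnegative for some $i$. In both cases $(D,\rho)\in Y$.

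Conversely, let $(D,\rho)$ lie in the $i$th piece of $Y$, and put $s_j=\theta\rho\,g_{ij}(D,\rho)^{1/2}$. On $Y$ the $g_{ij}$ are bounded, and $\|D\|\le C\rho$ because $\nu_i\ge1$. For small $\theta$ the vector $(\theta D,\theta\rho,s)$ therefore has norm at most $\rho$. Choosing $v$ with $\|u\|=\rho$ gives a protected write. Hence $\cA_{\rho^2}=\bigcup_{0\le\rho'\le\rho}\Delta_{\rho'}\cL=\Delta_\rho\cL$.
\end{proof}
The shape $\cL=[0,1]$ gives charts of fixed degree with $m=2$ and arbitrarily large $N$. Their budget images satisfy the inclusions in \eqref{eq:main} for no centrally symmetric body. Some exceptional set is therefore necessary in Theorem~\ref{thm:main}.

\section{Synthesis}
The linear compensation formula is the degree-one case of a formula in the Grams of all derivatives. With many more writable coordinates than outputs, those Grams determine the budget image and the cost of every target to relative accuracy $O(\eps)$, for almost every chart that shares them. Quadratic curvature adds one compensating block. Higher derivatives can turn the ellipsoid into a proper intersection of ellipsoids. For an arbitrary polynomial chart, the small-budget limit is a graded shape, and every graded shape occurs.

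Three limits of the result should be noted. It concerns endpoints, and does not construct a protected path to each of them. It does not certify that a given chart lies outside the exceptional set. Finally, the threshold $N_0(d,\eps)$ is not explicit, because we use \eqref{eq:cs} without a rate.

\appendix
\section{Specialization to the linear chart}\label{app:linear}
Let $\Sigma_k=0$ for $k\ge2$, and write $J_1=[\bar C;\bar H]$. The Gram class has one member. By \eqref{eq:weights} the infimum in \eqref{eq:intro} is attained at $\phi=1$, and
\[
 \ip z{\Sh(J_1J_1^*)z}=\min_\lambda\|\bar C^*\lambda+\bar H^*z\|^2=\ip z{\bar HP_{\ker\bar C}\bar H^*z}.
\]
The last operator is the protected response Gram, which \cite[Theorem~3.1]{wang} writes as $G_0+\Lambda W_{\mathcal E}^{-1}\Lambda^*$. Adding unused coordinates changes neither $\cA_b$ nor $\Sigma_1$. Theorem~\ref{thm:main} therefore applies with every $\eps$, and compactness gives $\cA_b=\cK_b$.

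For bounded operators between Hilbert spaces, apply this identity to one response direction and finitely many protection rows. Weak compactness of the cost ball lets these rows exhaust $\cP$. The result is $h_{\cA_b}(z)=\sqrt b\,\inf_\lambda\|\bar C^*\lambda+\bar H^*z\|$, which is \eqref{eq:wang} in its original generality.

\end{document}
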